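# Nearest Neighbor Rules in Cyclic Order Whose Finite-Sample Risk Never Increases

Claude

*Autonomous unpublished manuscript*

**Abstract:** The risk of the Euclidean nearest neighbor classifier can increase when an observation is added, even for two exponential or two Pareto classes. We remove this defect by taking neighbors in a cyclic order. For every two-class distribution on $\mathbb R^d$, the cyclic nearest neighbor rule has a nonincreasing risk that tends to the Cover–Hart limit. A majority vote among cyclic neighbors, whose ranks are drawn from an explicit law independently of the data, has a nonincreasing risk that tends to the Bayes risk. In regression, the median of the same neighbors is monotone and consistent for absolute loss whenever $E|Y|<\infty$. A suitable exponentially weighted mean, whose risk we compute exactly, is monotone and consistent for squared loss whenever $EY^2<\infty$. With a space-filling order and known smoothness $s\le1$, the vote (for $s<d$) and the mean (for $2s<d$) attain the minimax rates for bounded Hölder regression functions on unbounded supports, under a moment condition on the features.

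**Keywords:** Nearest neighbor rules, finite-sample risk, monotone learning, universal consistency, unbounded support, Pareto distribution, exponential distribution.

## 1 Introduction

The nearest neighbor rule goes back to Fix and Hodges [1]. Cover and Hart [2] identified the limit $R_\infty$ of its risk and bounded it by twice the Bayes risk $R^*$. For smooth densities bounded away from zero, Cover [3] showed that the risk $R_m$ with $m$ observations on the line is $R_\infty+O(m^{-2})$, and Psaltis et al. [4] and Snapp and Venkatesh [5] expanded it in powers of $m^{-1/d}$. Rizk [6] carried Laplace's method over to unbounded supports and applied it to Pareto and exponential classes. The tables of [6], computed from the leading terms of upper bounds, show values that come down to $R_\infty$. They raise a question that an asymptotic expansion cannot answer: does the risk itself improve with every observation?

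Devroye, Györfi and Lugosi [7, Section 6.8] called a rule *smart* if its risk is nonincreasing in $m$ for every distribution. They noted that the nearest neighbor rule is not smart, and conjectured that no universally consistent rule is. Pestov [8] disproved the conjecture with a partitioning rule that splits a cell only when its labels are sufficiently diverse. Bousquet et al. [9] made any classifier smart by testing each update on held-out data. Both constructions inspect the labels to decide whether to update, and both concern the zero-one loss. For other losses, Loog et al. [10] showed that empirical risk minimization can fail to be monotone, and Mhammedi [11] obtained monotonicity with high probability when the loss is bounded.

We show that no test on the labels and no bound on the response is needed. As far as we know, our rules are the first smart, universally consistent nearest neighbor rules. They also appear to be the first consistent regression estimates that are monotone for all integrable responses (absolute loss) or all square integrable responses (squared loss).

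Several ingredients are known. Pestov [8] used a cyclic order and recognized that the lack of concavity of the majority error is an obstacle. Rules based on adjacent ranks were studied by Das Gupta and Lin [12], geometric weights arise from bagging in Hall and Samworth [13], and neighbors along space-filling curves were used in [14].

## 2 The finite sample risk

Let $(X,Y),(X_1,Y_1),\dots,(X_m,Y_m)$ be i.i.d. in $\mathbb R^d\times\mathbb R$ with $E|Y|<\infty$, and put $\eta(x)=E(Y\mid X=x)$. In a two-class problem, $Y=1$ for class 1 and $Y=0$ for class 2, the priors are $p_1,p_2$, and
$$R^*=E\min\{\eta(X),1-\eta(X)\},\qquad R_\infty=2E\,\eta(X)(1-\eta(X)).$$
If $EY^2<\infty$, the least possible squared risk is $\sigma^2=E(Y-\eta(X))^2$. For two classes, $2\sigma^2=R_\infty$. A *risk* is always an expectation over the test pair, the training sample and any randomization in the rule.

Fix a Borel injection $T:\mathbb R^d\to\mathbb R$. For $d=1$ one may take the identity, and Section 3.4 gives a choice for every $d$. Sort the $m+1$ points $X,X_1,\dots,X_m$ by their $T$-values, breaking ties with independent uniform variables $V,V_1,\dots,V_m$. Close the list into a circle, so that the smallest point follows the largest. Going once around from $X$, let $Y^{(1)},\dots,Y^{(m)}$ be the responses in the order in which they are met.

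Let $G$ be the distribution function of $T(X)$, and set
$$U=(1-V)\,G(T(X)-)+V\,G(T(X)).$$
Then $U$ is uniform on $(0,1)$ and $T(X)=G^{-1}(U)$ almost surely [15]. Hence $X=x(U)$ for a measurable function $x$. Define $U_1,\dots,U_m$ in the same way. Almost surely, the order of these variables is the order just described.

Extend $x(u)$ and $g(u)=\eta(x(u))$ with period one. Given $U,U_1,\dots,U_m$, the responses are independent, with means $g(U),g(U_1),\dots,g(U_m)$. The offsets $U_i-U \pmod 1$ are i.i.d. uniform and independent of $U$. For $q=1,2$ write
$$\Delta_q(h)=\int_0^1|g(u+h)-g(u)|^q\,du .$$
If $E|Y|^q<\infty$, then $\Delta_q$ is bounded and $\Delta_q(h)\to0$ as $h\to0$.

The *cyclic nearest neighbor rule* predicts $Y^{(1)}$. Its squared risk $S_m=E(Y-Y^{(1)})^2$ is, for two classes, its probability of error. The smallest offset $H$ has density $m(1-h)^{m-1}$. Both $U$ and $U+H$ are uniform modulo one, so each of the two responses contributes a noise variance $\sigma^2$. Thus
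$$S_m=2\sigma^2+m\int_0^1\Delta_2(h)(1-h)^{m-1}\,dh. \tag{1}$$
This is the counterpart of the exact integral (5) of [6]. There the kernel depends on the distribution of $X$, and in particular on its tail. Here it does not.

## 3 Methods

### 3.1 One neighbor

**Theorem 3.1.1** If $EY^2<\infty$, then
$$S_1=S_2\ge S_3\ge S_4\ge\cdots,\qquad S_m\to2\sigma^2 .$$
The inequalities are strict unless $\eta(X)$ is almost surely constant. In particular, for every two-class distribution the error probability is nonincreasing and tends to $R_\infty$.

**Proof:** The limit follows from (1). Let $\hat g_j$ be the Fourier coefficients of $g$. Parseval's identity and $P(H>h)=(1-h)^m$ give
$$S_m=2\sigma^2+4\sum_{j\ge1}|\hat g_j|^2e_m(2\pi j),$$
where
$$e_m(\omega)=E(1-\cos\omega H)=\omega\int_0^1(1-h)^m\sin\omega h\,dh .$$
Therefore
$$e_m(\omega)-e_{m+1}(\omega)=\omega\int_0^1h(1-h)^m\sin\omega h\,dh=\omega^{-m-1}F_m(\omega),$$
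with $F_m(\omega)=\int_0^\omega(\omega-t)^m\,t\sin t\,dt$.

For $m=1$ and $\omega=2\pi j$, the integrand is odd about $h=1/2$, so $S_1=S_2$. For $m\ge2$ we use a classical device (compare [16]). The Laplace transform of $F_2$ is $4/(z(1+z^2))^2$, and that of $1-\cos t$ is $1/(z(1+z^2))$. Hence
$$F_2(\omega)=4\int_0^\omega(1-\cos t)(1-\cos(\omega-t))\,dt>0\qquad(\omega>0).$$
Since $F_m(\omega)=m\int_0^\omega F_{m-1}$, every $F_m$ with $m\ge2$ is positive. ∎

### 3.2 Weighted means

For real $k>0$, consider the estimate
$$\hat Y=\sum_{l=1}^m w_lY^{(l)},\qquad w_l=\frac{e^{-l/k}}{\sum_{j=1}^me^{-j/k}},$$
with risk $Q(m,k)=E(Y-\hat Y)^2$. Let $N_{m,k}$ be a binomial variable with parameters $m$ and $1-e^{-1/k}$, conditioned to be positive.

**Lemma 3.2.1** If $EY^2<\infty$, then
$$Q(m,k)=\frac12\left(1+\frac{\tanh(1/(2k))}{\tanh(m/(2k))}\right)E\,S_{N_{m,k}}. \tag{2}$$

**Proof:** Put $z=e^{-1/k}$ and $v_h=E(Y-Y^{(h)})^2$. By exchangeability, we may average over which of the $m+1$ points is the test point. This gives
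$$E(Y^{(l)}-Y^{(l+h)})^2=v_h,\qquad v_h=v_{m+1-h}.$$
The weights sum to one, so
$$(Y-\hat Y)^2=\sum_lw_l(Y-Y^{(l)})^2-\sum_{l<l'}w_lw_{l'}(Y^{(l)}-Y^{(l')})^2 .$$
Taking expectations and summing a geometric series,
$$Q(m,k)=\sum_{h=1}^mw_hv_h-\frac{w_1^2}{1-z^2}\sum_{h=1}^m(z^h-z^{2m-h})v_h .$$
The symmetry of $v_h$ gives $\sum_hz^{2m-h}v_h=z^{m-1}\sum_hz^hv_h$. Since $w_h=w_1z^{h-1}$ and $w_1=(1-z)/(1-z^m)$, we obtain
$$Q(m,k)=\frac{1-z^{m+1}}{(1+z)(1-z^m)}\sum_{h=1}^mw_hv_h .$$
The fraction equals the factor in front of the expectation in (2).

Now keep each training point independently with probability $1-z$, conditionally on keeping at least one. The first retained point after $X$ has rank $h$ with probability $w_h$. Given their number, the retained points form an i.i.d. sample. Hence $\sum_hw_hv_h=ES_{N_{m,k}}$. ∎

**Theorem 3.2.2** Let $k_m>0$ be nondecreasing, with $k_m/m$ nonincreasing. If $EY^2<\infty$ and $Y$ is not almost surely constant, then
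$$Q(m+1,k_{m+1})<Q(m,k_m)\qquad\text{for all }m\ge1 .$$
If also $k_m\to\infty$ and $k_m/m\to0$, then $Q(m,k_m)\to\sigma^2$. For constant $Y$ the risk is zero.

**Proof:** The ratio $\tanh y/\tanh my$ is strictly decreasing in $m$. It is nondecreasing in $y>0$, because its logarithmic derivative is $2/\sinh2y-2m/\sinh2my\ge0$. So the first factor of (2) strictly decreases along the sequence.

The second factor is positive by (1). By Theorem 3.1.1, it suffices to show that $N_{m,k_m}$ increases stochastically. This follows from a known comparison of binomial laws [17], whose short proof we include.

Let $k'=k_m(m+1)/m\ge k_{m+1}$. Before conditioning, the laws belonging to $(m+1,k')$ and $(m,k_m)$ give the same mass to zero. The ratio of their masses at $n\le m$ has the form
$$\frac{m+1}{m+1-n}\,\vartheta^n$$
for some $\vartheta>0$. This is log-convex in $n$ and equals one at $n=0$. The set on which it is at most one is therefore an initial interval, so the first law is stochastically larger. The masses at zero agree, so this remains true after conditioning. Replacing $k'$ by $k_{m+1}$ can only raise the success probability. That increases the law in likelihood ratio order, which is preserved by conditioning.

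Under the last two conditions, the first factor of (2) tends to $1/2$ and $N_{m,k_m}\to\infty$ in probability. Theorem 3.1.1 gives the limit. ∎

### 3.3 Majority votes and medians

Monotonicity of the squared risk does not imply monotonicity for the classifier that thresholds $\hat Y$. For classification we first construct a majority vote whose error is concave in the class probability.

Put $a_l=4^{-l}\binom{2l}{l}$. Then $2la_l=(2l-1)a_{l-1}$ and $a_l\le\min\{1/2,l^{-1/2}\}$ for $l\ge1$. For an integer $K\ge1$, let $I$ take values in $\{0,\dots,K-1\}$, with
$$P(I\ge l)=\frac{(1-a_K/a_l)_+}{1-a_K}. \tag{3}$$
Given at least $2K-1$ labels, the *$K$-vote* draws $I$, selects $2I+1$ of the labels at random without replacement, and returns their majority.

**Lemma 3.3.1** Let $r_K(p)$ be the error of the $K$-vote when the given labels and the test label are i.i.d. Bernoulli$(p)$. Then $r_K$ is concave, $r_{K+1}\le r_K$, and
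$$r_K(p)\le\frac{\min\{p,1-p\}}{1-a_K}. \tag{4}$$

**Proof:** Code the labels as $\pm1$, with mean $\xi=2p-1$. Let $M_n(\xi)$ be the mean of the majority of $2n+1$ labels. The density of the median of $2n+1$ uniform variables gives
$$M_n'(\xi)=(2n+1)a_n(1-\xi^2)^n .$$
It follows that $M_n(\xi)=\xi\sum_{l\le n}a_l(1-\xi^2)^l$, as both sides have the same derivative and vanish at zero. Thus $r_K(p)=(1-\psi_K(\xi))/2$, where
$$\psi_K(\xi)=\xi\,EM_I(\xi)=\xi^2\sum_{l\ge0}P(I\ge l)\,a_l(1-\xi^2)^l .$$
Each probability in (3) is nondecreasing in $K$, so $r_{K+1}\le r_K$.

Substituting (3) gives
$$(1-a_K)\psi_K(\xi)=\xi M_{K-1}(\xi)-a_K\bigl(1-(1-\xi^2)^K\bigr).$$
Differentiating and using $2Ka_K=(2K-1)a_{K-1}$, we find
$$\psi_K'=\frac{M_{K-1}}{1-a_K}.$$
This function is increasing, so $r_K$ is concave. Finally, $|M_{K-1}|\le1$ and $\psi_K(\pm1)=1$ imply (4). ∎

A *window of size $i$* consists of $i$ consecutive points of the circle, with the test point placed uniformly at random among the $i$ positions. For $2K\le i\le m-1$, let $\rho_K(m,i)$ be the risk of the $K$-vote applied to the $i-1$ training labels in the window.

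**Lemma 3.3.2** For every two-class distribution,
$$\rho_K(m,i)=\frac{m-i}{m+1}\rho_K(m+1,i)+\frac{i+1}{m+1}\rho_K(m+1,i+1). \tag{5}$$
Moreover, whenever the terms are defined,
$$\rho_K(m,i)\le\rho_K(m,2i),\qquad \rho_{K+1}(m,i)\le\rho_K(m,i). \tag{6}$$

**Proof:** On the $U$-circle, the $m+1$ spacings counted from the test point are uniform on the simplex and independent of $U$. Consider the arc that contains the window and ends at the first excluded point on each side. It consists of $i+1$ spacings, so its length $A_{m,i}$ has the $\mathrm{Beta}(i+1,m-i)$ law.

This length is independent of the relative positions of the $i$ interior points, which are uniform order statistics. The initial endpoint of the arc is uniform and independent of the spacings and of the position of the test point in the window. That position is uniform too. Hence, given the arc, the test point and the randomly permuted training points of the window are i.i.d. uniform on it. Their labels are i.i.d. Bernoulli, with parameter the average of $g$ over the arc. Therefore
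$$\rho_K(m,i)=EJ_K(A_{m,i}),\qquad J_K(a)=\int_0^1r_K\Bigl(\frac1a\int_u^{u+a}g\Bigr)du. \tag{7}$$

The $\mathrm{Beta}(i+1,m-i)$ law is the mixture of $\mathrm{Beta}(i+1,m+1-i)$ and $\mathrm{Beta}(i+2,m-i)$ with the weights in (5). This proves (5). The second inequality in (6) follows from Lemma 3.3.1.

For the first, split an arc in the proportions $\theta$ and $1-\theta$. Concavity of $r_K$ and invariance of the outer integral under rotation give
$$J_K(a)\ge\theta J_K(\theta a)+(1-\theta)J_K((1-\theta)a).$$
Average over $\theta\sim\mathrm{Beta}(i,i)$. By symmetry, the right side becomes $EJ_K(\Theta a)$ with $\Theta\sim\mathrm{Beta}(i+1,i)$. Now take $a=A_{m,2i}$, independent of $\Theta$. The product of independent $\mathrm{Beta}(i+1,i)$ and $\mathrm{Beta}(2i+1,m-2i)$ variables is $\mathrm{Beta}(i+1,m-i)$, which completes the proof. ∎

Thus letting the window grow as in (5) preserves the risk, and halving it cannot raise the risk. We alternate these two operations.

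Fix $b>1$ and put $K_t=\lceil b^t\rceil$. Define a Markov chain $(i_m,t_m)$, independent of the data, as follows. Set $(i_m,t_m)=(2,0)$ for $m\le3$. For $m\ge3$, pass from the state $(i,t)$ at time $m$ to the state at time $m+1$ in two steps:

1. With probability $(i+1)/(m+1)$, increase $i$ by one.
2. If now $i=4K_{t+1}$, halve $i$ and increase $t$ by one.

For $m\ge3$, induction gives $2K_{t_m}\le i_m<4K_{t_m+1}$ and $i_m\le m-1$. The *cyclic voting rule* applies the $K_{t_m}$-vote to a window of size $i_m$. It is an ordinary majority vote, and the law of the ranks of its voters depends only on $m$ and $b$. Denote its risk by $\widetilde R_m$.

**Theorem 3.3.3** For every $b>1$ and every two-class distribution on $\mathbb R^d$,
$$\widetilde R_1\ge\widetilde R_2\ge\widetilde R_3\ge\cdots,\qquad\widetilde R_m\to R^* .$$
More precisely, let $\nu=\log b/\log(2b)\in(0,1)$. For $m\ge3$,
$$\widetilde R_m\le(1+Cm^{-\nu/2})R^*+2E\Delta_1(Z_m), \tag{8}$$
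where $Z_m\in[0,1]$ is a random variable with $EZ_m\le Cm^{\nu-1}$, and $C$ depends only on $b$.

**Proof:** For $m\le3$ the rule returns one of the two adjacent labels, so $\widetilde R_m=S_m$ and Theorem 3.1.1 applies. For $m\ge3$,
$$\widetilde R_m=E\rho_{K_{t_m}}(m,i_m).$$
By (5), passing to $m+1$ and performing step 1 leaves this expectation unchanged. Step 2 cannot increase it, since by (6)
$$\rho_{K_{t+1}}(m+1,2K_{t+1})\le\rho_{K_t}(m+1,2K_{t+1})\le\rho_{K_t}(m+1,4K_{t+1}).$$
This proves monotonicity.

Next we estimate the size of the window. If $i'$ is the result of step 1 from the state $(i,t)$ at time $m$, then
$$E\,\frac{m+1}{i'}=\frac mi,\qquad E\,\frac{i'+1}{m+2}=\frac{i+1}{m+1}.$$
The $t$-th halving multiplies $i+1$ by $\frac12\bigl(1+\frac1{4K_t+1}\bigr)$. The products $\Pi_t=\prod_{r=1}^t\bigl(1+\frac1{4K_r+1}\bigr)$ are bounded, and both
$$\frac{m}{2^{t_m}i_m}\qquad\text{and}\qquad\frac{2^{t_m}(i_m+1)}{(m+1)\Pi_{t_m}}$$
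are martingales for $m\ge3$. Since $b^{t_m}\le i_m\le8b^{t_m+1}$, we obtain
$$E(2b)^{-t_m}\le C/m,\qquad E(2b)^{t_m}\le Cm .$$
As $b=(2b)^\nu$, Jensen's inequality gives
$$Ea_{K_{t_m}}\le Eb^{-t_m/2}\le Cm^{-\nu/2},\qquad Ei_m\le Cm^\nu. \tag{9}$$

The function $\min\{p,1-p\}$ is 1-Lipschitz, and $(1-a_K)^{-1}\le1+2a_K\le2$. So (4) gives
$$J_K(a)\le(1+2a_K)R^*+\frac2a\int_0^a\Delta_1(h)\,dh .$$
Given $A_{m,i_m}$, let $Z_m$ be uniform on $[0,A_{m,i_m}]$. Then $EZ_m\le E(i_m+1)/(m+1)$, and (7) and (9) yield (8). Since $Z_m\to0$ in probability, $E\Delta_1(Z_m)\to0$. Together with $\widetilde R_m\ge R^*$, this proves consistency. ∎

**Corollary 3.3.4** Let $Y$ be real with $E|Y|<\infty$, and let $\widetilde Y_m$ be the median of the responses of the voters selected by the cyclic voting rule. Then $E|Y-\widetilde Y_m|$ is nonincreasing in $m$ and tends to $\inf_\varphi E|Y-\varphi(X)|$.

**Proof:** The choice of voters does not depend on the responses. Their median exceeds $y$ exactly when a majority of them do. Hence
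$$E|Y-\widetilde Y_m|=\int_{\mathbb R}\widetilde R_m(y)\,dy,$$
where $\widetilde R_m(y)$ is the risk of the voting rule for the label $1\{Y>y\}$. The integral is finite for $m=1$, and the integrand decreases to the Bayes risk $R^*(y)$ of that label. If $\varphi(X)$ is a conditional median of $Y$, then $1\{\varphi(X)>y\}$ is a Bayes classifier for every $y$. So the limit $\int R^*(y)\,dy$ equals $E|Y-\varphi(X)|$, the least absolute risk. ∎

### 3.4 Error estimates for unbounded support

So far $T$ has been arbitrary. For rates we choose it to respect distances. Peano's curve gives a continuous surjection $\Gamma:[0,1]\to[-1,1]^d$ with $\|\Gamma(t)-\Gamma(t')\|^d\le C_d|t-t'|$; see [18]. For $x\in\mathbb R^d$, let $j(x)$ be the least integer $j\ge0$ with $x\in[-2^j,2^j]^d$, and put
$$T(x)=2j(x)+\min\Gamma^{-1}\bigl(2^{-j(x)}x\bigr). \tag{10}$$
This is a Borel injection.

**Lemma 3.4.1** Let $T$ be given by (10), let $0<\gamma<d$, and suppose that $E\|X\|^\tau\le B$ for some $\tau>\gamma d/(d-\gamma)$. Then, for $0\le h\le1$,
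$$\int_0^1\min\{1,\|x(u+h)-x(u)\|^\gamma\}\,du\le Ch^{\gamma/d},$$
where $C$ depends only on $d,\gamma,\tau,B$.

**Proof:** Up to a null set, $\{u\in(0,1):j(x(u))=j\}$ is an interval $E_j$. Let $\mu_j$ be its length. On it, $x(u)=2^j\Gamma(t(u))$, with $t$ nondecreasing and taking values in $[0,1]$.

The integral of $t(u+h)-t(u)$ over $\{u:u,u+h\in E_j\}$ is at most $h$. By Hölder's inequality, this set contributes at most $C2^{j\gamma}h^{\gamma/d}\mu_j^{1-\gamma/d}$. The rest of $E_j$ has measure at most $\min\{h,\mu_j\}\le h^{\gamma/d}\mu_j^{1-\gamma/d}$.

Markov's inequality gives $\mu_j\le B2^{-(j-1)\tau}$ for $j\ge1$. The condition on $\tau$ therefore makes $\sum_j2^{j\gamma}\mu_j^{1-\gamma/d}$ converge. ∎

**Theorem 3.4.2** Let $T$ be given by (10). Suppose that $0<s\le1$, $E\|X\|^\tau\le B$, and
$$|\eta(x)-\eta(x')|\le L\min\{1,\|x-x'\|^s\}\qquad\text{for all }x,x'.$$

(i) For two classes, if $s<d$ and $\tau>sd/(d-s)$, the voting rule with $b=2^{2s/d}$ satisfies
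$$\widetilde R_m-R^*\le Cm^{-s/(2s+d)} .$$

(ii) If $EY^2\le B$, $2s<d$ and $\tau>2sd/(d-2s)$, the weighted mean with $k_m=m^{2s/(2s+d)}$ satisfies
$$Q(m,k_m)-\sigma^2\le Cm^{-2s/(2s+d)} .$$

The constants depend only on $d,s,\tau,L,B$.

**Proof:** (i) Lemma 3.4.1 gives $\Delta_1(h)\le Ch^{s/d}$. Here $\nu=2s/(2s+d)$, and by Jensen's inequality both error terms in (8) have the stated order.

(ii) Now $\Delta_2(h)\le Ch^{2s/d}$, so (1) gives $S_n\le2\sigma^2+C(n+1)^{-2s/d}$. For $1\le k\le m$, the ratio of hyperbolic tangents in (2) is at most $2/k$. Also
$$E\frac1{N_{m,k}+1}\le\frac1{(m+1)(1-e^{-1/k})}\le\frac{2k}m,$$
because the first inequality holds for the unconditioned binomial law and conditioning lowers its left side. Jensen's inequality gives $Q(m,k)-\sigma^2\le C/k+C(k/m)^{2s/d}$. Substitute $k=k_m$. ∎

No rule improves these orders over Hölder classes, even when $X$ is uniform on the unit cube. See [19] for classification and [20, Theorem 3.2] for regression with standard normal noise. A moment condition of the same form is used for ordinary nearest neighbor regression in [21]. Both of our rules remain monotone and consistent when the smoothness assumption or the moment assumption on $X$ fails.

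### 3.5 The need for the cyclic order and the randomization

**Theorem 3.5.1** Let $d=1$.

(i) Fix $m\ge2$, and let $\Omega\subset\{1,\dots,m\}$ be a random set of odd size, independent of the data. Suppose that the numbers
$$c_l=E\bigl[1\{l\in\Omega\}\,a_{(|\Omega|-1)/2}\bigr],\qquad1\le l\le m,$$
are not all equal. Then there are two class densities with equal priors for which the majority of the *Euclidean* neighbors with ranks in $\Omega$ has risk greater than $R_1=1/2$.

(ii) Let $k_m$ be deterministic odd integers with $k_m\le m$, $k_m\to\infty$ and $k_m/m\to0$. The rule taking the majority of all $k_m$ training labels in a cyclic window of size $k_m+1$ is not smart.

Part (i) covers the ordinary $k$-nearest neighbor rule for any fixed or independently randomized odd $k$ with $P(k<m)>0$. A related example, for one neighbor and one training point per class, is due to Bleakley and Ramdas [22].

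**Proof:** (i) The polynomial $w(u)=Ec_{1+\mathrm{Bin}(m-1,u)}$ is not constant, since the Bernstein polynomials are linearly independent. Choose $u\in(0,1)$ with $w(u)\ne c_1$. Choose $(s_0,s_1,s_2)$ equal to $(1,-2,1)$ or $(1,0,-1)$, so that $s_0s_2(w(u)-c_1)<0$.

Code the labels as $\pm1$, and use uniform distributions on intervals of length $1/10$. For $j=0,1,2$, the interval centered at $j$ has mass $\varepsilon|s_j|$ and label $\operatorname{sign}s_j$. Call these intervals light. Divide the remaining mass in the proportions $u$ and $1-u$ between intervals centered at $3.5$ and $10$, where the labels are fair coins. The priors are equal because $\sum s_j=0$.

Let $\delta$ be the decision. The product $Y\delta$ has conditional mean zero unless the test point and at least one training point are light. If exactly one training point is light, with label $y$ and rank $l$, then $\delta$ has conditional mean $yc_l$. This rank is one, except when the test point is near $2$ and the light training point is near $0$. In that case it has the law of $1+\mathrm{Bin}(m-1,u)$. Hence
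$$E(Y\delta)=m\varepsilon^2\Bigl[c_1(s_0+s_1+s_2)^2+s_0s_2(w(u)-c_1)\Bigr]+O(\varepsilon^3).$$
This is negative for small $\varepsilon$, so the risk exceeds $1/2$.

(ii) If $k_{m+1}<k_m$ for some $m$, the risk increases when $\eta\equiv1/4$. Otherwise there is an $m$ with $k_{m+1}=k_m=2r-1<m$ and $r\ge2$. Take a distribution with $g=\varepsilon1_{[0,h]}$, with labels again in $\{0,1\}$. The risk is
$$\varepsilon h+P(\delta=1)-2P(\delta=Y=1),$$
and the last term is $O(\varepsilon^{r+1})$.

The probability that exactly $r$ of the $m+1$ points lie in the arc $[0,h]$ is $\binom{m+1}{r}h^r+O(h^{r+1})$. They then form a consecutive run, whose position relative to the test point is uniform over $m+1$ possibilities. The expected number $c$ of such runs that consist entirely of voters depends only on $r$. It is positive, since at least $r$ voters lie on one side of the test point. So the risk is
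$$\varepsilon h+\varepsilon^r\left[\frac c{m+1}\binom{m+1}rh^r+O(h^{r+1})\right]+O(\varepsilon^{r+1}).$$
For $r\ge2$ the coefficient of $h^r$ strictly increases when $m$ is replaced by $m+1$. Choose first $h$ and then $\varepsilon$ small. ∎

## 4 Results and discussion

We return to the two families studied in [6]. The Euclidean rule can fail to be monotone in both, whereas the cyclic rule is monotone for all parameter values.

**Example 4.1 (Exponential distribution).** Let $f_i(x)=\lambda_ie^{-\lambda_ix}$ for $x>0$, with $\lambda_1<\lambda_2$ and $p_1,p_2>0$. Put $f=p_1f_1+p_2f_2$.

*(i) The Euclidean rule.* Take $\lambda_1=1$ and $\lambda_2=1+\varepsilon$. Then $\zeta=\eta-p_1$ satisfies $E\zeta(X)=0$, $|\zeta(x)|\le\varepsilon(1+x)$ and
$$\zeta(x)=\varepsilon p_1p_2(x-1)+O(\varepsilon^2(1+x)^2).$$
If $X'$ is the Euclidean nearest neighbor of $X$, then
$$R_m=2p_1p_2+(p_2-p_1)E\zeta(X')-2E\,\zeta(X)\zeta(X').$$
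By dominated convergence,
$$R_2=R_1+\varepsilon p_1p_2(p_2-p_1)\kappa+o(\varepsilon),\qquad R_\infty=R_1+O(\varepsilon^2),$$
where $\kappa=E(X'-X)$ for three standard exponential points.

The lower and upper gaps between these points are independent exponentials with rates $2$ and $1$. The mean displacements to the nearest neighbor are therefore $1/2$ for the smallest point and $-1$ for the largest. For the middle point the mean is $\frac13(\frac13-\frac23)=-\frac19$. Thus $\kappa=-11/54$.

For small $\varepsilon$, it follows that $R_2>R_1$ if $p_1>p_2$, and $R_2<R_\infty$ if $p_1<p_2$. In either case the risk increases at some sample size.

*(ii) The cyclic rule.* Multiply each feature by an independent fair sign and use the natural order. This leaves $R_\infty$ unchanged and makes $g(u)=\eta(F^{-1}(|2u-1|))$ absolutely continuous on the circle, where $F$ is the distribution function of $f$. Moreover,
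$$\int_0^1g'(u)^2du=4D,\qquad D=\int_0^\infty\frac{\eta'(x)^2}{f(x)}dx .$$
Since $\eta'=(\lambda_2-\lambda_1)\eta(1-\eta)$, the integral $D$ is finite exactly when $2\lambda_2>3\lambda_1$. In that case $\Delta_2(h)\le4Dh^2$ and $\Delta_2(h)/h^2\to4D$. By (1),
$$0<S_m-R_\infty\le\frac{8D}{(m+1)(m+2)}\qquad\text{for every }m,$$
and the upper bound is asymptotically exact. For $\lambda_1=1$, $\lambda_2=2$ and equal priors, $R_\infty=1-\frac12\log3$ and $D=80/81$.

**Example 4.2 (Pareto distribution).** Let the classes have a common scale $\beta$ and shapes $\alpha_1<\alpha_2$. The increasing map $x\mapsto\alpha_1\log(x/\beta)$ turns them into exponential classes with rates $1$ and $\alpha_2/\alpha_1$. The cyclic rule depends only on the order, so Example 4.1(ii) applies unchanged.

For the Euclidean rule, repeat Example 4.1(i) with displacements measured on the logarithmic scale. By concavity of the logarithm, the middle point chooses its right neighbor on the original scale only if it does so on the logarithmic scale. Hence $\kappa\le-11/54$. For fixed $\alpha_1$ and unequal priors, the Euclidean risk again increases somewhere when $\alpha_2$ is close enough to $\alpha_1$.

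## 5 Conclusions

Taking neighbors in cyclic order removes the feature distribution from the kernel of the finite-sample risk. This yields nearest neighbor rules that are consistent and monotone at every sample size, for two-class classification, median regression and least squares regression. These two properties need no assumption on the features, and only a finite first or second moment of the response, according to the loss. Their proofs use nothing about $\mathbb R^d$ except the injection $T$, so they hold on any Borel subset of a complete separable metric space.

The voting rule is randomized, and the minimax rates require the smoothness to be known. We leave open a counterpart of Lemma 3.3.1 for more than two classes, and whether a monotone regression estimate for unbounded responses can adapt to unknown smoothness.
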